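\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Lower Bound on the Number of Adjoint Variables for Hydro-Electric Cascades with Uncontrolled Spillways}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the maximum principle of de Pinho, Ferreira and Smirnov for cascades with uncontrolled spillways can be strengthened. If the spillways are controlled and a Slater condition holds, one adjoint variable per reservoir characterizes the processes that cannot be improved to first order. We show that, for uncontrolled spillways, no fixed number of adjoint variables does so, already for five plants with constant inflows and positive step prices. The result covers all conditions that are semialgebraic in the prices, the reservoir area and the multipliers, or jointly convex in the prices and the multipliers. If such a condition is necessary for global optimality, then it also holds for a process that needle variations improve at a linear rate. For prices and controls with $m$ steps, the number of adjoint variables needed to avoid this grows at least linearly in $m$.
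\end{abstract}

\section{Introduction}

In the management of hydro-electric cascades, the adjoint variables of the maximum principle are the marginal values of stored water. Their usefulness comes from their small number. One value per reservoir summarizes, to first order, all that the operator needs to know about the energy prices at other times.

De Pinho, Ferreira and Smirnov \cite{PFS} recently proved a maximum principle for cascades whose spillways are uncontrolled, so that a reservoir can spill only when it is full. Their conditions resemble the classical ones for state constrained problems \cite{V}, but the multiplier of the upper bound on the volumes has no sign. For the related sweeping processes, sign conditions have been added to the maximum principle in \cite{PFS2,BRB}. For the scalar sweeping process, Brokate and Christof \cite{BC} obtained a system with a single adjoint arc that is equivalent to Bouligand stationarity, provided the admissible control directions are dense. It is therefore natural to look for sign conditions, jump conditions or additional adjoint variables that make the result of \cite{PFS} a complete first-order test.

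Here we show that no such refinement exists, under a mild regularity requirement on the form of the conditions. First order is understood with respect to the $L_1$ distance between controls, which is the distance suited to needle variations. For a cascade of five plants, a complete test for prices and controls with $m$ steps needs a number of adjoint variables at least proportional to $m$. Up to a constant factor, the adjoint must be as large as the whole list of prices. For the same cascade with controlled spillways, five adjoint variables suffice. So the obstruction is caused by the uncontrolled spill, and not by the state constraints or the nonconcave profit alone.

Two earlier lines of work are close to ours. In mathematical programs with complementarity constraints, it is well known that the usual multiplier conditions may admit improving directions, and that Bouligand stationarity may call for different multipliers on different branches of the feasible set \cite{LPR,SS}. These facts concern particular systems of conditions, whereas we exclude all regular systems of fixed dimension. To do so we borrow from economics the notion of a message space and the cut-and-paste argument of Hurwicz \cite{H} and of Mount and Reiter \cite{MR}. Calsamiglia \cite{C} used these ideas to show that finite-dimensional messages cannot verify global efficiency under increasing returns, and Hurwicz and Majumdar \cite{HM} studied decentralization over time with an infinite horizon. In our problem the horizon is finite, and the obstruction appears already at first order.

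Sec. 2 states the problem and defines the conditions covered by the bound. In Sec. 3 we build the process and the prices on which the bound rests. Sec. 4 contains the main result and examples of its use, and Sec. 5 discusses its limits. All proofs are collected in the Appendix.

\section{Notation and problem statement}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the inner product. Inequalities between vectors hold componentwise. For vector functions on $[0,T]$ we set $\|w\|_1=\sum_i\int_0^T|w_i|\,dt$ and $\|v\|_\infty=\max_{i,t}|v_i(t)|$. Prices, controls and spills that agree almost everywhere are identified.

\subsection{Problem statement}

We use the model of \cite{PFS}. There are ${\cal I}$ plants, and $J(i)$ is the set of plants $j<i$ that discharge into reservoir $i$. These sets are disjoint, and $J^{-1}(i)$ is the reservoir below plant $i$. Terms with the index $J^{-1}(i)$ are omitted if there is no such reservoir. The head of plant $i$ is
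$$
D_i(V)=\frac{V_i}{S_i}+h_i-\frac{V_{J^{-1}(i)}}{S_{J^{-1}(i)}}-h_{J^{-1}(i)},
$$
where $V_i$, $S_i$ and $h_i$ are the volume, base area and base elevation of reservoir $i$. Given a price $c\in L_\infty$ and constant inflows $A_i$, the problem is
\begin{eqnarray}
&&\Pi(u,V)=\int_0^T c\sum_i u_iD_i(V)\,dt\to\max,\label{P1}\\
&&\dot V_i=A_i-u_i-s_i+\sum_{j\in J(i)}(u_j+s_j),\quad V(0)=V(T),\label{P2}\\
&&u\in[u^m,u^M],\quad V\in[V^m,V^M],\quad s\ge0,\label{P3}\\
&&s_i(V_i-V_i^M)=0.\label{P4}
\end{eqnarray}
The turbined flows $u$ and the spills $s$ belong to $L_\infty$. Dropping \eqref{P4} gives the problem with \emph{controlled} spillways.

By \cite[Theorem 4]{PFS}, a global optimum $(\hat u,\hat V,\hat s)$ of \eqref{P1} -- \eqref{P4} admits a number $\lambda\ge0$ and functions $p,\xi,\mu$ of bounded variation such that
\begin{eqnarray}
&&dp_i=d\xi_i-\lambda c\,r_i\,dt-d\mu_i,\quad p(0)=p(T),\label{M1}\\
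&&(\hat V_i-V_i^M)d\xi_i=0,\quad(\hat V_i-V_i^m)d\mu_i=0,\quad d\mu_i\ge0,\quad\hat s_iq_i=0,\qquad\label{M2}\\
&&\hat u(t)\ \mbox{maximizes}\ \sum_i(\lambda cD_i(\hat V)-q_i)u_i\ \mbox{over}\ [u^m,u^M]\ \mbox{a.e.}\label{M3}
\end{eqnarray}
Here $q_i=p_i-p_{J^{-1}(i)}$ and $r_i=(\hat u_i-\sum_{j\in J(i)}\hat u_j)/S_i$. The multipliers are normalized by $\mu(0)=0$ and $\lambda+|p(T)|+\sum_i\mu_i(T)=1$.

We call an admissible process $(\hat u,\hat V,\hat s)$ \emph{stationary} if, uniformly over admissible processes,
$$
\Pi(u,V)\le\Pi(\hat u,\hat V)+o(\rho)\quad\mbox{as}\quad\rho=\|u-\hat u\|_1+\|V-\hat V\|_\infty\to0.
$$

The lower bound concerns the following cascade of five plants:
\begin{equation}\label{data}
\begin{array}{l}
J(1)=J(2)=J(3)=\emptyset,\quad J(4)=\{1,2,3\},\quad J(5)=\{4\},\\[1mm]
A=(2,1,1,1,1),\quad u^m=0,\quad u^M=(8,5,6,5,42),\\[1mm]
V_i^m=1,\quad V_i^M=3,\quad h=(3,3,3,2,1),\quad S_i=S>2.
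\end{array}
\end{equation}
All its heads are positive. Admissibility does not depend on $c$ or $S$.

An admissible process is \emph{simple} if $s=0$, $u$ is a step function and the bounds on $V$ are attained at only finitely many instants. An \emph{instance of size $m$} consists of $S>2$, $T>0$, a simple process of \eqref{data} and a positive price, such that $c$ and $u$ are constant on the intervals of a common partition of $[0,T]$ into at most $m$ intervals. An instance is called optimal if its process is globally optimal, and stationary if its process is stationary.

\subsection{Multiplier rules}

Consider any system of conditions on an adjoint arc $\zeta(t)\in R^d$, made of relations that are local in time and of end-point relations. Constant multipliers and running integrals can be counted among the components of $\zeta$. The conditions on $[0,T/2]$ and those on $[T/2,T]$ are then linked only through the vector
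$$
z=(\zeta(0),\zeta(T/2))\in R^{2d}.
$$
This is the only structure we retain.

A \emph{rule of dimension $d$} assigns to each instance two sets ${\cal R}_1,{\cal R}_2\subset R^{2d}$. Both may depend on $S$, $T$ and the entire process. However, ${\cal R}_1$ may depend on the price only through its restriction to $[0,T/2]$, and ${\cal R}_2$ only through its restriction to $[T/2,T]$. The rule \emph{accepts} the instance if ${\cal R}_1\cap{\cal R}_2\ne\emptyset$. It is \emph{complete for size $m$} if, among the instances of size $m$, it accepts all optimal ones and only stationary ones.

Some regularity has to be required, since otherwise one real number could encode the whole price. Fix $T$, a simple process and a finite partition on whose intervals the control is constant. Regard the positive prices constant on these intervals as vectors, and put
$$
\Gamma=\{(c,S,z):\ z\in{\cal R}_1\cap{\cal R}_2\}.
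$$
The rule is \emph{tame} if every such set $\Gamma$ has at least one of the following properties:
\begin{itemize}
\item[(i)] $\Gamma$ is semialgebraic or, more generally, definable in an o-minimal expansion of the real field;
\item[(ii)] for each $S$, the set $\{(c,z):(c,S,z)\in\Gamma\}$ is convex.
\end{itemize}
Property (i) allows any finite formula built from polynomial equations and inequalities, logical connectives and quantifiers over real variables; see \cite{D}. A rule for size $m$ need only be defined, and tame, for partitions into at most $m$ intervals.

\section{Preliminary results}

Fix an integer $N\ge1$. We construct one simple process of \eqref{data} and an $N$-parameter family of prices for which it is optimal. Exchanging the second halves of two distant prices of the family will destroy its stationarity for at least one of the resulting prices.

\subsection*{Reference process}

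Put $\theta=(2,4,6,0,8)$. For $k=0,\ldots,4$, \emph{mode $k$} is the control with $u_i=u_i^M$ if $\theta_i<2k+1$ and $u_i=0$ otherwise. Without spill, the values of $\dot V$ in the five modes are
$$
\begin{array}{ll}
\omega^0=(2,1,1,-4,6),&\omega^1=(-6,1,1,4,6),\\
\omega^2=(-6,-4,1,9,6),&\omega^3=(-6,-4,-5,15,6),\\
\omega^4=(-6,-4,-5,15,-36).&
\end{array}
$$
Let $P=\{V\in[1,3]^5:V_1+V_2+V_3+V_4=8\}$. Interior and boundary refer to the affine hull of $P$. A \emph{loop} is a trajectory in $P$ that starts and ends at $(2,2,2,2,2)$ and consists of finitely many arcs with these velocities.

\begin{lemma}\label{loops}
There are loops of any duration in the interior of $P$. Moreover, for some $\delta_0>0$, the following loops exist.
\begin{itemize}
\item[(a)] For each mode, an interior loop containing an arc of duration $\delta_0$ in that mode.
\item[(b)] For each $i$, loops $B_i$ and $F_i$ that meet the boundary at exactly one instant $t_0$, at which the only active constraint is $V_i=1$ for $B_i$ and $V_i=3$ for $F_i$.
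\end{itemize}
The loop $F_4$ can be chosen to use mode $1$ on $[t_0-\delta_0,t_0]$ and mode $0$ on $[t_0,t_0+\delta_0]$.
\end{lemma}

We fix these loops independently of $N$. The interval $[t_0-\delta_0,t_0+\delta_0]$ of $F_4$ is its \emph{peak}. On the peak, the volume $\hat V_4$ along the loop satisfies
\begin{equation}\label{peak}
3-\hat V_4(t)=4|t-t_0|.
\end{equation}

In some loops we mark an interval of length $\delta\le\delta_0$, called a \emph{window}, and associate a plant with it.
\begin{itemize}
\item For $i=1,2,3$, the symbol $i^+$ denotes an interior loop with a window for plant $i$ in mode $i-1$. There $u_i$ can only be raised, which moves water from reservoir $i$ to reservoir $4$.
\item For $i=1,2,3$, the symbol $i^-$ denotes an interior loop with a window for plant $i$ in mode $i$. There $u_i$ can only be lowered, which has the opposite effect.
\item The symbol $4^-$ denotes an interior loop with a window for plant $4$ in mode $0$. Lowering $u_4$ raises $V_4$ and lowers $V_5$.
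\item The symbols $G^+$ and $G^-$ denote $F_4$ with a window for plant $1$ on $[t_0,t_0+\delta]$ and on $[t_0-\delta,t_0]$, respectively. These windows act like those of $1^+$ and $1^-$.
\end{itemize}
Writing concatenation from left to right, set
$$
Z_i=B_iF_i\quad(i=1,2,3),\qquad Z=B_4B_5F_4F_5,\qquad\Lambda=4^-\,3^-B_4,
$$
and define two \emph{blocks}
\begin{eqnarray*}
W^+&=&2^+\,1^-Z_1Z\ \ \Lambda\ \ G^+\ \ 2^-Z_2Z,\\
W^-&=&3^+\,2^-Z_3Z\ \ \Lambda\ \ 2^+G^-Z_1\ \ 1^+Z_2Z.
\end{eqnarray*}
We add an unmarked interior loop at the beginning of the shorter block to make the durations equal.

The \emph{reference process} $(\hat u,\hat V,0)$ consists of $N$ copies of $W^+$ followed by $N$ copies of $W^-$. It is simple, and the first $N$ blocks fill $[0,T/2]$. Let $\beta>0$ be the infimum of $3-\hat V_4$ outside the peaks. We take
$$
\delta=\min\{\delta_0,\ \beta/(416N)\}.
$$

\subsection*{Admissible variations}

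For an admissible process $(u,V,s)$, put $w=u-\hat u$ and $v=V-\hat V$. The \emph{amount} of a window for plant $i$ is the integral of $|w_i|$ over that window. Let $X$ be the sum of all amounts, and set
$$
E=\|w\|_1-X+\sum_{i\ne4}\int_0^Ts_i\,dt\ \ge0.
$$
Thus $E$ measures all changes of flow other than the use of the windows and the spill of reservoir $4$. For $j=1,\ldots,N$, let $x_j^+$ be the amount of $G^+$ in block $j$, and let $x_j^-$ be the amount of $G^-$ in block $2N+1-j$.

The blocks are designed to act on the water deficit $-v_1$ of the first reservoir. The range of $u_1$ is twice the slope in \eqref{peak}. When $E=0$, this and the condition \eqref{P4} allow the deficit at most to double in $W^+$. In $W^-$ they force it either to fall by at least one half or to reach a fixed floor. This leads to the next two lemmas.

\begin{lemma}\label{upper}
There is a constant $C_1\ge1$, depending only on $N$, such that every admissible process satisfies $\|v\|_\infty\le2\|w\|_1$ and
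$$
x_j^-\le x_j^++C_1E,\qquad j=1,\ldots,N.
$$
\end{lemma}

\begin{lemma}\label{lower}
For each $k=1,\ldots,N$ and all sufficiently small $\tau>0$, there is an admissible process with $E=0$, $\tau\le X\le13N2^N\tau$ and
$$
x_j^+=x_j^-=\tau\max\{1,2^{j-k}\},\qquad j=1,\ldots,N.
$$
\end{lemma}

\subsection*{Family of prices}

Let $\eta=1/(2NC_1)$, $a,b\in[0,1]^N$ and $0<\epsilon\le1/2$. Give each window a weight $\ell$ as follows:
$$
\ell=\left\{\begin{array}{ll}
-a_j-\epsilon&\mbox{for $G^+$ in block $j$},\\
\phantom{-}b_j-\epsilon&\mbox{for $G^-$ in block $2N+1-j$},\\
-\epsilon&\mbox{for all other windows.}
\end{array}\right.
$$
Outside the windows, the price $c_{a,b,\epsilon}$ equals $2k+1$ whenever $\hat u$ is in mode $k$. In a window for plant $i$ with superscript $\pm$, it equals $\theta_i\pm\eta\ell$.

This price takes values in $]0,9]$. Its first half does not depend on $b$, and its second half does not depend on $a$. All these prices, together with $\hat u$, are constant on a common partition into at most $m_0N$ intervals, where the integer $m_0$ does not depend on $N$. We write $I(a,b,\epsilon)$ for the instance formed by the reference process, the price $c_{a,b,\epsilon}$ and the area $S=\epsilon^{-2}$.

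\begin{lemma}\label{fool}
There are $\epsilon_0\in\,]0,1/2]$ and $K>0$, depending only on $N$, such that the following holds for $0<\epsilon<\epsilon_0$ and $a,b\in[0,1]^N$.
\begin{itemize}
\item[(a)] In $I(a,a,\epsilon)$ the reference process is the unique global optimum.
\item[(b)] If $|a-b|>K\epsilon$, then at least one of $I(a,b,\epsilon)$ and $I(b,a,\epsilon)$ is not stationary.
\end{itemize}
\end{lemma}

\section{Limits of necessary conditions of optimality}

We can now state the main result.

\begin{theorem}\label{main}
Consider the cascade \eqref{data} with uncontrolled spillways. The least dimension $d(m)$ of a tame rule that is complete for size $m$ satisfies
$$
\frac12\left\lfloor\frac{m}{m_0}\right\rfloor\le d(m)\le m,
$$
where $m_0$ is an absolute constant. In particular, every tame rule of finite dimension $d$ that accepts all optimal instances also accepts a non-stationary instance of size $m_0(2d+1)$.
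\end{theorem}

The rule giving the upper bound simply transmits the prices. Its only purpose is to show that the order of the lower bound is exact.

For comparison, we record what happens when the spillways are controlled. This is a standard consequence of convex duality.

\begin{theorem}\label{gates}
Consider any cascade with controlled spillways, that is, problem \eqref{P1} -- \eqref{P3}. Define $Q$ by $Q_i=A_i+\sum_{j\in J(i)}Q_j$, and assume that $Q>u^m$ and $V^m<V^M$. An admissible process is stationary if and only if \eqref{M1} -- \eqref{M3} have a solution with
\begin{equation}\label{signs}
\lambda=1,\qquad d\xi_i\ge0,\qquad q_i\ge0\ \mbox{a.e.}
\end{equation}
\end{theorem}

The cascade \eqref{data} has $Q=(2,1,1,5,6)$. With controlled spillways it therefore has a rule of dimension $5$, with $\zeta=p$, that is complete for all sizes. This rule is tame by the argument in the first example below.

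\subsection*{Examples}

\emph{The maximum principle of \cite{PFS} and its refinements.} Conditions \eqref{M1} -- \eqref{M3} with their normalization form a rule of dimension $11$, with $\zeta=(p,\mu,\lambda)$. For a simple process, $d\xi$ and $d\mu$ consist of finitely many atoms at known instants. The function $p$ is piecewise affine, with coefficients polynomial in $c$, $1/S$, $\lambda$, $p(0)$ and these atoms. The maximum condition reduces to finitely many polynomial inequalities. Hence $\Gamma$ is semialgebraic by the Tarski--Seidenberg theorem.

The rule remains tame if we require $\lambda>0$, or impose any semialgebraic relations between the atoms and the one-sided limits of $p$ at each contact instant. This includes all sign and complementarity conditions and their disjunctions. It also remains tame if we ask for any fixed number of adjoint arcs, coupled by such relations. By Theorem \ref{main}, each of these refinements either fails at some global optimum or accepts a non-stationary process.

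The classical conditions \eqref{signs} fall into the first case. They imply stationarity even in the larger admissible set of Theorem \ref{gates}, so they cannot be necessary when the spillways are uncontrolled.

\medskip

\emph{A sweeping process with state constraints.} Add the restriction $s_i=0$ for $i\ne4$ to the cascade \eqref{data}. In the variables $y=(V_1,V_2,V_3,V_4,V_4+V_5)$ the dynamics become
$$
\dot y\in\varphi(u)-N_H(y),\qquad H=\{y:y_4\le3\},
$$
where $\varphi$ is affine and $N_H$ is the normal cone. The other bounds on $V$ become linear state constraints. The admissible set has shrunk, but it still contains the reference process and the processes of Lemma \ref{lower}. Lemma \ref{fool} and Theorem \ref{main} therefore hold, with the same proofs, for this periodic, state constrained sweeping process on a fixed half-space.

\section{Conclusions}

The necessary conditions of \cite{PFS} cannot be turned into a complete first-order test by any tame refinement with a fixed number of adjoint variables. Five plants and one effective spillway are enough to prevent this. For the instances considered here, the number of variables needed has exactly the order of the number of steps.

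This is a worst-case statement. The reference process touches the state constraints many times, the capacity of turbine $4$ equals its mean inflow, and the horizon and the area $S$ are taken large. We make no claim about generic data, and we do not know whether five plants is the minimum. The proof uses needle variations, so it does not cover stationarity defined through controls that are close in $L_\infty$. Nor does it exclude infinite families of multipliers indexed by the variations, or conditions based on a value function.

\section*{Appendix}

{\em Proof of Lemma \ref{loops}}. The differences $\omega^{k+1}-\omega^k$ are linearly independent and span the four-dimensional subspace parallel to $P$. Also,
$$
\tfrac34\omega^0+\tfrac1{20}\omega^1+\tfrac1{30}\omega^2+\tfrac1{42}\omega^3+\tfrac17\omega^4=0.
$$
Cycling rapidly through the modes in these proportions gives interior loops of any duration, and also gives (a).

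By the same identity, every vector of the subspace is a nonnegative combination of the $\omega^k$. Divide the segment between two interior points of $P$ into many equal parts, and replace each part by such a combination. This joins the two points by an interior trajectory.

For each $i$, both faces $V_i=1$ and $V_i=3$ of $P$ contain a point at which no other constraint is active. The $i$-th components of the $\omega^k$ take both signs. So we can arrive at this point along one short arc and leave along another, meeting the boundary only there. For $F_4$ we use $\omega^1$ and $\omega^0$. Joining the free ends of the two arcs to $(2,2,2,2,2)$ gives (b). $\Box$

\bigskip

{\em Proof of Lemma \ref{upper}}. We have
\begin{equation}\label{var}
\begin{array}{l}
\dot v_i=-w_i-s_i,\quad i=1,2,3,\\[1mm]
\dot v_4=\sum_{i\le3}(w_i+s_i)-w_4-s_4,\\[1mm]
\dot v_5=w_4+s_4-w_5-s_5.
\end{array}
\end{equation}
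Periodicity gives, successively for $i=1,\ldots,5$,
\begin{equation}\label{balance}
\int_0^T(w_i+s_i)\,dt=0.
\end{equation}
Hence $\|s\|_1\le\|w\|_1$, and each $v_i$ has total variation at most $2\|w\|_1$. We have $v_i\ge0$ at the contact instant of $B_i$ and $v_i\le0$ at that of $F_i$. Both loops occur in the reference process, so $v_i$ has a zero. Thus $\|v\|_\infty\le2\|w\|_1$.

There are $13N$ windows, each of amount at most $8\delta$, so $X\le\beta/4$. If $E\ge\beta/4$, then $x_j^-\le X\le E$ and we are done. Assume that $E<\beta/4$. Then $\|v\|_\infty\le2(X+E)<\beta$, and \eqref{P4} shows that $s_4=0$ outside the peaks.

We write $\alpha\lesssim\alpha'$ if $\alpha\le\alpha'+CE$ with $C$ depending only on $N$, and $\alpha\approx\alpha'$ if this holds in both directions. By \eqref{var}, on any time interval each $v_i$ changes only through the windows and through $s_4$, up to an error of at most $E$. The sum of the five $v_i$ changes by at most $E$.

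\medskip

\emph{Step 1: the sequences $Z_i$ and $Z$.} For $i\le3$ we have $v_i\approx0$ throughout $Z_i$, since $v_i$ has a zero there and $Z_i$ has no window.

In $Z=B_4B_5F_4F_5$ there is no window, and the only peak is that of $F_4$. The loops $B_4$ and $B_5$ give $v_4\gtrsim0$ and $v_5\gtrsim0$ at the beginning of $Z$. At the contact instant of $F_4$ we have $v_4\le0$, and afterwards $v_4$ can increase by at most $E$ within $Z$. Together with $F_5$, this gives $v_4\lesssim0$ and $v_5\lesssim0$ at the end of $Z$. Since $v_4+v_5$ changes by at most $E$ in $Z$, we get $v_4\approx v_5\approx0$ both at the beginning and at the end of $Z$.

Let $T_k=kT/(2N)$, $k=0,\ldots,2N$, be the end-points of the blocks. Put $f_k=-v_1(T_k)$, $g_k=v_3(T_k)$ and $\tau=f_0-g_0$. Each block ends with $Z_2Z$, and $v(0)=v(T)$. Therefore
\begin{equation}\label{state}
v(T_k)\approx(-f_k,0,g_k,0,0),\qquad f_k-g_k\approx\tau.
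\end{equation}

Now consider one block, and denote the values at its beginning and end by $f,g$ and $f',g'$. Let $y$ and $y'$ be the amounts of $4^-$ and $3^-$ in $\Lambda$. Let $x$ be the amount of $G^\pm$, and let $\sigma$ be the integral of $s_4$ over the peak of $G^\pm$. At the beginning of $\Lambda$ we have $v_4\approx v_5\approx0$. So $v_4\approx y-y'$ in the loop $B_4$ of $\Lambda$, and $v_5\approx\sigma-y$ at the beginning of the last $Z$. Consequently,
\begin{equation}\label{lift}
0\le y'\lesssim y\approx\sigma.
\end{equation}
If $\sigma>0$, let $t^*$ be the last instant of this peak at which $V_4=3$. All of $\sigma$ is spilled by time $t^*$, and \eqref{peak} gives
\begin{equation}\label{last}
v_4(t^*)=4|t^*-t_0|.
\end{equation}

\medskip

\emph{Step 2: a block $W^+$.} We claim that
\begin{equation}\label{plus}
x\approx f',\qquad g'\gtrsim g,\qquad f'\lesssim2f.
\end{equation}
The only window for plant $1$ after $Z_1$ is that of $G^+$, so $x\approx f'$. The only window for plant $3$ is in $\Lambda$, so $g'\approx g+y'\gtrsim g$. By \eqref{state}, $f'-f\approx y'$. It thus suffices to show that $y'\lesssim x/2$.

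If $\sigma=0$, this follows from \eqref{lift}. If $\sigma>0$, let $x^*$ be the part of the amount $x$ used before $t^*$. The window starts at $t_0$ and $w_1\le8$, so $x^*\le8|t^*-t_0|$. From \eqref{last} and \eqref{lift},
$$
\frac{x^*}2\le v_4(t^*)\approx y-y'+x^*-\sigma\approx x^*-y'.
$$
Hence $y'\lesssim x^*/2\le x/2$, which proves \eqref{plus}.

\medskip

\emph{Step 3: a block $W^-$.} We claim that
\begin{equation}\label{minus}
x\approx f,\qquad g'\gtrsim0,\qquad f'\lesssim\max\{\tau,f/2\}.
\end{equation}
The only window for plant $1$ before $Z_1$ is that of $G^-$, so $x\approx f$. The only window for plant $3$ after $Z_3$ is in $\Lambda$, so $g'\approx y'\ge0$. If $\sigma=0$, then $g'\approx0$ by \eqref{lift}, and $f'\approx\tau$ by \eqref{state}.

Suppose that $\sigma>0$. The window $1^+$ follows $Z_1$, so its amount is $\approx f'$. It is the only window between the peak of $G^-$ and the last $Z$, at whose beginning $v_4\approx0$. Hence $v_4\approx-f'$ at the end of the peak. Let $x^*$ now be the part of $x$ used after $t^*$. The window ends at $t_0$, so again $x^*\le8|t^*-t_0|$. There is no spill from reservoir $4$ in the peak after $t^*$. Using \eqref{last}, we obtain
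$$
-f'\approx v_4(t^*)-x^*\ge-\frac{x^*}2\ge-\frac x2\approx-\frac f2.
$$
This proves \eqref{minus}.

\medskip

\emph{Step 4: comparison of the two halves.} By periodicity and \eqref{minus}, $g_0=g_{2N}\gtrsim0$. Then \eqref{plus} gives $g_j\gtrsim0$, that is, $f_j\gtrsim\tau$, for $j=0,\ldots,N$.

We show by downward induction that $f_{2N-j}\lesssim f_j$. This is trivial for $j=N$. If it holds for some $j\ge1$, then \eqref{minus} and \eqref{plus} give
$$
f_{2N-j+1}\lesssim\max\{\tau,f_{2N-j}/2\}\lesssim\max\{\tau,f_j/2\}\lesssim f_{j-1}.
$$
Finally, $x_j^-\approx f_{2N-j}\lesssim f_j\approx x_j^+$. $\Box$

\bigskip

{\em Proof of Lemma \ref{lower}}. Put $f_j=f_{2N-j}=\tau\max\{1,2^{j-k}\}$ for $j=0,\ldots,N$, and $g_j=f_j-\tau$ for $j=0,\ldots,2N$. We construct a process with
$$
v(T_j)=(-f_j,0,g_j,0,0),\qquad j=0,\ldots,2N.
$$
It is periodic because $f_0=f_{2N}$. We alter the control only in the windows, and only for the associated plant. The only spill is that of reservoir $4$ in the peaks of $G^\pm$. Thus $E=0$. For small $\tau$, each amount below can be realized by switching the control to its opposite bound on a subinterval of the window.

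\medskip

In a block $W^+$ we have $f'=f$ or $f'=2f$. Give the windows
$$
2^+,\ 1^-,\ 4^-,\ 3^-,\ G^+,\ 2^-\quad\mbox{the amounts}\quad f,\ f,\ f'-f,\ f'-f,\ f',\ f.
$$
Then $v=(0,-f,g',0,f-f')$ at the beginning of $G^+$.

If $f'=f$, set $u_1=8$ on $[t_0+\delta-f/8,t_0+\delta]$. For small $\tau$, reservoir $4$ is not full after $t_0$ in this loop, and nothing is spilled. If $f'=2f$, set $u_1=8$ on $[t_0,t_0+f/4]$. On this interval reservoir $4$ stays full and spills at rate $4$, and on the rest of the peak its volume decreases.

In both cases the spill is $f'-f$, and $v=(-f',-f,g',f,0)$ at the end of $G^+$. The window $2^-$ then gives the required state.

\medskip

In a block $W^-$ we have $f'=f=\tau$ or $f'=f/2\ge\tau$. Give the windows
$$
3^+,\ 2^-,\ 4^-,\ 3^-,\ 2^+,\ G^-,\ 1^+\quad\mbox{the amounts}\quad g,\ g,\ g',\ g',\ g,\ f,\ f'.
$$
Then $v=(-f,0,g',g,-g')$ at the beginning of $G^-$. In this loop set $u_1=0$ on $[t_0-f/8,t_0]$.

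If $f=\tau$, then $g=g'=0$ and nothing is spilled. Otherwise $g=f-\tau\ge f/2$, so reservoir $4$ becomes full at the instant $t_0-g/4\le t_0-f/8$. It spills at rate $4$ until $t_0-f/8$, and on the rest of the peak its volume decreases. The spill is $g-f/2=g'$.

In both cases $v=(0,0,g',-f',0)$ at the end of $G^-$. The window $1^+$ then gives the required state.

\medskip

It remains to check the state constraints. With the above amounts, $v_i=0$ throughout every unmarked loop $B_i$ or $F_i$. The constraint $V_4\le3$ and condition \eqref{P4} have just been verified on the peaks of $G^\pm$. In all other cases $\hat V_i$ stays at a positive distance from the bound in question, while $v=O(\tau)$. So the process is admissible for small $\tau$.

By construction, $x_j^+=f_j$ and $x_j^-=f_{2N-j}=f_j$. Each of the $13N$ amounts is at most $2^N\tau$, and $x_1^+\ge\tau$. $\Box$

\bigskip

{\em Proof of Lemma \ref{fool}}. With the data \eqref{data} and $S=\epsilon^{-2}$, we have $\Pi=\Pi_0+\epsilon^2\Pi_1$, where
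$$
\Pi_0=\int_0^Tc\sum_iu_i\,dt,\qquad\Pi_1=\int_0^Tc\sum_iu_i(V_i-V_{J^{-1}(i)})\,dt.
$$
Let $\Delta$ denote the increment from the reference process to another admissible process. Since $0<c\le9$ and $\|v\|_\infty\le2\|w\|_1$, we have
\begin{equation}\label{head}
|\Delta\Pi_1|\le C_2\|w\|_1,
\end{equation}
with $C_2>0$ depending only on $N$. Set $\epsilon_0=\min\{1/2,\eta/(2C_2)\}$.

By \eqref{balance},
$$
\Delta\Pi_0=\sum_i\int_0^T(c-\theta_i)w_i\,dt-\sum_i\theta_i\int_0^Ts_i\,dt.
$$
In a window for plant $i$, the definition of the price gives $(c-\theta_i)w_i=\eta\ell|w_i|$. Note that $|\eta\ell|\le1$ and that the $\theta_i$ are distinct even integers. So at all other times either $c\ge\theta_i+1$ and $\hat u_i=u_i^M$, or $c\le\theta_i-1$ and $\hat u_i=0$. At those times $(c-\theta_i)w_i\le-|w_i|$. As $\theta_4=0$ and $\theta_i\ge2$ for $i\ne4$, we obtain
\begin{equation}\label{gain}
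\Delta\Pi_0\le\eta\sum_{j=1}^N(b_jx_j^--a_jx_j^+)-\eta\epsilon X-E,
\end{equation}
with equality when $E=0$.

Let $a=b$. Lemma \ref{upper} and the choice of $\eta$ give
$$
\Delta\Pi_0\le\eta NC_1E-\eta\epsilon X-E=-\eta\epsilon X-E/2\le-\eta\epsilon\|w\|_1.
$$
By \eqref{head}, $\Delta\Pi\le-\frac12\eta\epsilon\|w\|_1$ for every admissible process. If $w=0$, then $v=0$ by Lemma \ref{upper} and $s=0$ by \eqref{balance}. This proves (a).

For (b), let $\Phi$ be the $N\times N$ matrix with entries $\Phi_{kj}=\max\{1,2^{j-k}\}$. Its last row consists of ones. Subtracting it from row $k<N$ leaves a row whose first nonzero entry is in column $k+1$. Hence $\Phi$ is invertible. Put $C_3=13N2^N$, and choose $K$ so that
$$
\max_k|(\Phi e)_k|\ge2C_3|e|/K\quad\mbox{for all }e\in R^N.
$$
Suppose that $|a-b|>K\epsilon$. After exchanging $a$ and $b$ if necessary, there is a $k$ with
$$
\kappa=(\Phi(b-a))_k-2C_3\epsilon>0.
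$$
For this $k$, the processes of Lemma \ref{lower} have $\|w\|_1=X\le C_3\tau$ and give equality in \eqref{gain}. Together with \eqref{head}, this yields
$$
\Delta\Pi\ge\eta\tau(\Phi(b-a))_k-(\eta\epsilon+C_2\epsilon^2)C_3\tau\ge\eta\kappa\tau.
$$
Their distance $\rho$ from the reference process lies between $\tau$ and $3C_3\tau$. Letting $\tau\downarrow0$, we see that $I(a,b,\epsilon)$ is not stationary. $\Box$

\bigskip

{\em Proof of Theorem \ref{main}}. Let $N=\lfloor m/m_0\rfloor\ge1$, and suppose that a tame rule of dimension $d$, with $2d<N$, is complete for size $m$. All the instances $I(a,b,\epsilon)$ have size $m$ and share the same process and partition. Their two sets can therefore be written ${\cal R}_1(a,\epsilon)$ and ${\cal R}_2(b,\epsilon)$. By Lemma \ref{fool}(a),
$$
{\cal R}_1(a,\epsilon)\cap{\cal R}_2(a,\epsilon)\ne\emptyset,\qquad a\in[0,1]^N,\quad0<\epsilon<\epsilon_0.
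$$
We claim that there is a closed ball ${\cal B}\subset[0,1]^N$ of positive radius, independent of $\epsilon$, on which this intersection has a continuous selection $z_\epsilon(a)$ for every sufficiently small $\epsilon$.

In case (ii), take a ball inside a fixed $N$-simplex contained in $[0,1]^N$. Choose $z_\epsilon$ at the vertices and extend it affinely. Since $c_{a,a,\epsilon}$ is affine in $a$, convexity shows that the extension is a selection.

In case (i) we use two standard facts \cite[Chapters 3 and 6]{D}. A definable family of nonempty sets has a definable selection. Moreover, the domain of a definable map has a finite cylindrical cell decomposition such that the map is continuous on each cell. Apply these facts on $]0,1[^N\times\,]0,\epsilon_0[$, with $\epsilon$ as the last coordinate. Choose an open cell $O\subset\,]0,1[^N$ of the projected decomposition. The lowest cell above $O$ has the form
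$$
\{(a,\epsilon):\ a\in O,\ 0<\epsilon<\psi(a)\},
$$
with $\psi$ continuous and positive. Any closed ball ${\cal B}\subset O$ then has the required property for $\epsilon<\min_{\cal B}\psi$. This proves the claim.

Fix $\epsilon$ so small that $z_\epsilon$ is defined and $K\epsilon$ is less than the diameter of ${\cal B}$. By the Borsuk--Ulam theorem, a continuous map from a sphere of dimension $N-1$ to $R^{2d}$, with $2d\le N-1$, takes equal values at some antipodal points. So there are antipodal points $a,b$ on the boundary of ${\cal B}$ with $z_\epsilon(a)=z_\epsilon(b)$. This common value belongs both to ${\cal R}_1(a,\epsilon)\cap{\cal R}_2(b,\epsilon)$ and to ${\cal R}_1(b,\epsilon)\cap{\cal R}_2(a,\epsilon)$. The rule thus accepts $I(a,b,\epsilon)$ and $I(b,a,\epsilon)$. By Lemma \ref{fool}(b) one of them is not stationary, a contradiction. Hence $2d\ge N$.

For the upper bound, define
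$$
M(c)=\left(\int_{T/2}^Tc(t)t^k\,dt\right)_{k=0}^{2m-1}\in R^{2m}.
$$
The map $M$ is injective on functions with at most $m$ steps on $[T/2,T]$. Indeed, a nonzero difference of two such functions changes sign at most $2m-2$ times, so it has a positive integral against some polynomial of degree at most $2m-2$.

Let ${\cal R}_2=\{M(c)\}$. Let ${\cal R}_1$ consist of the vectors $M(\tilde c)$, where $\tilde c$ ranges over the prices with at most $m$ steps that agree with $c$ on $[0,T/2]$ and make the given process globally optimal. This rule has dimension $m$ and accepts exactly the optimal instances of size $m$, so it is complete for that size. Since $\Pi$ is linear in $c$, the prices for which a given process is optimal form a convex set. As $M$ is linear, property (ii) holds. $\Box$

\bigskip

{\em Proof of Theorem \ref{gates}}. Let $(\hat u,\hat V,\hat s)$ be admissible, and put
$$
L(u,V)=\int_0^Tc\sum_i\big(D_i(\hat V)u_i+r_iV_i\big)\,dt.
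$$
With $w=u-\hat u$ and $v=V-\hat V$, we have $\Delta\Pi=L(w,v)+O(\|w\|_1\|v\|_\infty)$.

Suppose that \eqref{M1} -- \eqref{M3} and \eqref{signs} hold. Integrating $d\langle p,v\rangle$ over the period gives
$$
L(w,v)=\int_0^T\sum_i\big((cD_i(\hat V)-q_i)w_i-q_i(s_i-\hat s_i)\big)dt+\int\langle v,d\xi\rangle-\int\langle v,d\mu\rangle.
$$
Every term on the right, taken with its sign, is nonpositive. Hence $\Delta\Pi\le O(\rho^2)$, and the process is stationary.

Conversely, the admissible set is convex, so a stationary process maximizes $L$ on it. Regard this as a convex problem in $(V(0),u,s)$, with $u\in[u^m,u^M]$ and $s\ge0$, subject to $V^m\le V\le V^M$ and $V(T)=V(0)$. The choice $u=u^m$, $s=Q-u^m>0$, with $V$ a constant interior point, satisfies the state constraints strictly. Small constant perturbations of this $s$ make $V(T)-V(0)$ cover a neighborhood of zero. Thus the Slater condition holds.

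By the Lagrange multiplier rule for convex problems, there are a vector $\nu$ and nonnegative measures $d\xi_i$, $d\mu_i$, supported on the respective contact sets, such that the process maximizes
$$
L(u,V)-\int\langle V,d\xi-d\mu\rangle+\langle\nu,V(T)-V(0)\rangle
$$
without the state and periodicity constraints. Define $p$ by the differential relation in \eqref{M1}, with $\lambda=1$ and $p(T)=\nu$. After integration by parts, the last expression becomes
$$
\langle p(0)-\nu,V(0)\rangle+\int_0^T\Big(\langle p,A\rangle+\sum_i\big((cD_i(\hat V)-q_i)u_i-q_is_i\big)\Big)dt.
$$
Maximality in $V(0)$ gives $p(0)=p(T)$. Maximality in $u$ gives \eqref{M3}. Maximality in $s\ge0$ gives $q_i\ge0$ and $\hat s_iq_i=0$. $\Box$

\end{document}
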